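# On the sample size needed for variable importances to ignore irrelevant variables exactly in expectation

Claude

*Autonomous unpublished manuscript*

## Abstract

Louppe, Wehenkel, Sutera and Geurts (2013) proved that, with an infinite sample, the importances of totally randomized trees are positive exactly on the relevant variables and are unaffected by the irrelevant ones. We ask how many observations an arbitrary importance statistic needs for its expectation to have both properties exactly, for all strictly positive distributions of $p$ categorical inputs and a binary output. Four observations suffice for the first property alone. For both together, the answer lies between $p/2$ and $4p$ when the inputs take at least three values. For binary inputs it lies between $\log_2 p$ and $(2+o(1))(\ln p)^2/\ln\ln p$. The results concern expectations, not variance or computing time.

## 1 Motivation

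Two theorems of Louppe et al. (2013) support the use of Mean Decrease Impurity (MDI) importances for variable selection. Their Theorem 3 says that a variable has zero importance exactly when it is irrelevant. Their Theorem 5 says that adding or removing irrelevant variables does not change the other importances. Both assume an infinite forest of fully developed totally randomized trees and an infinite learning sample.

More trees can always be grown, but the sample is usually fixed, and MDI is biased on a finite sample. Many corrections of this bias have been proposed. Could some correction make both theorems true in expectation?

We show that this is impossible with $N$ observations of $p\ge 2N$ inputs that take three or more values. The bound applies to every statistic, whether or not it is built from trees, and it is tight up to a constant factor. For binary inputs, a polylogarithmic number of observations is enough.

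Section 2 gives the background and Section 3 states the main theorem. Sections 4 and 5 treat non-binary and binary inputs. Proofs are in the appendices.

## 2 Background

### 2.1 Relevance and MDI importances

The inputs $X_1,\dots,X_p$ take values in a set $\mathcal X$ of size $d\ge2$, and the output $Y$ takes values in $\{-1,1\}$. As in Louppe et al. (2013), all joint probabilities are strictly positive. For $V\subseteq\{1,\dots,p\}$ we write $X_V=(X_j)_{j\in V}$.

For $m\in V$, the variable $X_m$ is *irrelevant with respect to $V$* if $I(X_m;Y\mid X_B)=0$ for all $B\subseteq V\setminus m$ (Kohavi and John, 1997). Otherwise it is *relevant*, and its *degree* is the least size of a set $B$ for which this information is positive (Sutera et al., 2018).

The asymptotic MDI importance computed on $V$ is a positively weighted sum of all the terms $I(X_m;Y\mid X_B)$. Trees pruned at depth $q$ keep the terms with $|B|<q$, and so do random subspaces of size $q$ (Louppe et al., 2013, Theorem 1 and Propositions 6 and 7). These variants therefore detect exactly the relevant variables of degree less than $q$.

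### 2.2 Related work

Strobl et al. (2007) documented the finite-sample bias of MDI. Sandri and Zuccolotto (2008), Nembrini et al. (2018) and Li et al. (2019) proposed corrections. The closest guarantee to ours is due to Zhou and Hooker (2021), whose score has mean zero when a variable is independent of the output in every hyper-rectangle. Sutera et al. (2021) identified asymptotic MDI with a Shapley value. We know of no earlier bound on the sample size needed for invariance to irrelevant variables.

Our starting point is classical: the mean of a statistic of $N$ observations is a polynomial of degree at most $N$ in the distribution (Halmos, 1946). McCormack (2025) uses this fact to find the least sample size that admits a nontrivial unbiased test, which is four for independence in a contingency table. Our problem differs because it ties together the statistics computed on different sets of inputs.

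## 3 Importances computed from a finite sample

Mutual information has no unbiased estimator (Paninski, 2003). We therefore allow any target value and ask only for the qualitative properties of MDI.

An *$N$-sample score* assigns to each pair $m\in V\subseteq\{1,\dots,p\}$ a real statistic of $N$ independent observations of $(X_V,Y)$. The statistic may be randomized, provided its mean is finite, and $N$ includes any held-out observations. Let $\theta_V(m)$ denote its mean. We consider three properties, each required for all $V$, all $m\in V$ and all strictly positive distributions.

- **(Null)** If $X_m$ is irrelevant with respect to $V$, then $\theta_V(m)=0$.
- **(Det$_q$)** If $X_m$ is relevant with respect to $V$, with degree less than $q$, then $\theta_V(m)>0$.
- **(Inv)** If $j\in V\setminus m$ and $X_j$ is irrelevant with respect to $V$, then $\theta_V(m)=\theta_{V\setminus j}(m)$.

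Theorem 3 of Louppe et al. corresponds to (Null) and (Det$_p$). Their Lemma 4 and Theorem 5 correspond to (Inv). Let $N^*(p,q,d)$ be the least $N$ for which some score satisfies (Null), (Det$_q$) and (Inv).

Let $R(q)$ be the sum of the first $k$ primes, where $k\ge1$ is the least number for which their product is at least $q$. By the prime number theorem, $R(q)\sim(\ln q)^2/(2\ln\ln q)$.

**Theorem 1.** *For a binary output, strictly positive distributions and $1\le q\le p$,*

$$q/2<N^*(p,q,d)\le 4q\quad\text{if } d\ge3,$$

$$\log_2q<N^*(p,q,2)\le 4R(q).$$

*Proof.* The upper bounds are Theorems 4 and 6 below. For the lower bounds, apply Theorems 5 and 7 with $|V|=q$. They give relevant variables of degree $q-1$ and mean score zero. ∎

The growth of $N^*$ is caused by the invariance requirement.

**Proposition 2.** *For all $p$ and $d$, some 4-sample score satisfies (Null) and (Det$_p$).*

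*Proof.* See Appendix B.

Both lower bounds use the following distributions. A law of $(X_V,Y)$ is a *pure interaction* if $Y$ is uniform and is independent of $X_S$ for every proper subset $S$ of $V$, but is not independent of $X_V$. Every input is then relevant with degree $|V|-1$. For example, take uniform inputs and $E[Y\mid X_V]=\varepsilon\prod_jg(X_j)$, where $g\neq0$ sums to zero and $\varepsilon>0$ is small.

Fix $m\in V$ and form the Möbius transform, as for the dividends of Harsanyi (1963):

$$\mu=\sum_{S:\ m\in S\subseteq V}(-1)^{|V\setminus S|}\,\theta_S(m).\tag{1}$$

**Lemma 3.** *If an $N$-sample score satisfies (Null) and (Inv), then $\mu$ is given by a homogeneous polynomial of degree $N$ in the law of $(X_V,Y)$. It vanishes whenever some input is irrelevant with respect to $V$. On pure interactions it equals $\theta_V(m)$.*

*Proof.* See Appendix C.

## 4 Inputs with at least three values

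**Theorem 4.** *For all $d$ and $q\le p$, some $4q$-sample score satisfies (Null), (Det$_q$) and (Inv).*

*Proof.* See Appendix B.

The construction spends four fresh observations on each variable of an interaction. The next theorem shows that sharing observations between variables can save only a constant factor.

**Theorem 5.** *Let $d\ge3$, and let an $N$-sample score satisfy (Null) and (Inv). If $|V|\ge2N$, then $\theta_V(m)=0$ for every $m\in V$ and every pure interaction on $V$.*

*Proof.* See Appendix D.

The conclusion holds however strong the signal is. Let the inputs be independent and uniform on four values, and let $g$ map two values to $1$ and two to $-1$. Let $Y$ equal $\prod_jg(X_j)$ with probability $0.99$, independently of the inputs. The one-observation statistic $Y\prod_jg(X_j)$ has mean $0.98$. Yet for $p\ge2N$, every score satisfying (Null) and (Inv) gives all $p$ inputs mean importance zero.

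In particular, when $d\ge3$ and $p\ge2N$, no split rule, pruning rule, resampling scheme or bias correction makes Theorems 3 and 5 of Louppe et al. both hold in expectation.

## 5 Binary inputs

For strictly positive binary distributions, irrelevance forces the variables to split into two independent groups (Geiger and Heckerman, 1993). The classical polynomial that vanishes under every such split is the interaction of Streitberg (1990), whose degree is the number of variables. We use a polynomial of much lower degree, built from a permutation of the observations that has large order.

**Theorem 6.** *For $d=2$ and $q\le p$, some $4R(q)$-sample score satisfies (Null), (Det$_q$) and (Inv).*

*Proof.* See Appendix E.

For example, let $p=q=30030=2\cdot3\cdot5\cdot7\cdot11\cdot13$. Then 164 observations suffice for binary inputs, whereas ternary inputs need more than 15015. Even for binary inputs, however, no fixed sample size works for all $p$.

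**Theorem 7.** *Let $\mathcal X=\{-1,1\}$, and let an $N$-sample score satisfy (Null) and (Inv). Suppose that $|V|\ge\binom N{\lfloor N/2\rfloor}$, which holds if $N\le\log_2|V|$. If $X_V$ is uniform and $E[Y\mid X_V]=\varepsilon\prod_{j\in V}X_j$ with $0<\varepsilon<1$, then $\theta_V(m)=0$ for every $m\in V$.*

*Proof.* See Appendix F.

## 6 Conclusions

For a binary output and strictly positive distributions, the two asymptotic guarantees of totally randomized trees can hold exactly in expectation at a finite sample size. The least such size is $\Theta(p)$ for inputs with three or more values and polylogarithmic in $p$ for binary inputs.

We have not determined the constant in the first case or the exact order in the second. The proof of Theorem 7 is a degree bound for invariants of the symmetric group. Sharper bounds of this kind, such as those asked for by Hegedűs, Maróti and Pyber (2019), are a natural route to closing the binary gap. Finally, our constructions show what is possible for means. We make no claim about their variance or cost, and the lower bounds do not exclude approximate invariance.

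## A Notations and elementary facts

A variable that is irrelevant with respect to $V$ is also irrelevant with respect to every subset of $V$ that contains it. If $G\subseteq V$ and $X_G$ is independent of $(X_{V\setminus G},Y)$, then all variables of $G$ are irrelevant with respect to $V$.

If $X_j$ is irrelevant with respect to $V$, the chain rule gives (Louppe et al., 2013, proof of Lemma 4)

$$I(X_m;Y\mid X_{B\cup j})=I(X_m;Y\mid X_B)\qquad(m\in V\setminus j,\ B\subseteq V\setminus\{j,m\}).\tag{2}$$

Let $(X,Y)$ and $(X',Y')$ be independent observations. For $m\notin B$, $b\in\mathcal X^B$ and $a\in\mathcal X$, put

$$\Delta_m(B,b,a)=E\Big[\tfrac12\big(1_{X_m=a}-1_{X'_m=a}\big)(Y-Y')\,1_{X_B=X'_B=b}\Big].$$

This equals $\Pr(X_B=b)^2\,\mathrm{Cov}(1_{X_m=a},Y\mid X_B=b)$. So it vanishes for all $a$ and $b$ exactly when $I(X_m;Y\mid X_B)=0$.

To construct a score it suffices to give its mean. Sums of means need no extra observations, and products of means are obtained from disjoint subsamples.

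## B Proofs of Proposition 2 and Theorem 4

*Proof of Proposition 2.* Take the mean

$$\Psi_V(m)=\sum_{B\subseteq V\setminus m}\ \sum_{b,a}\Delta_m(B,b,a)^2 .$$

It needs four observations, and it is positive exactly when $X_m$ is relevant with respect to $V$. Such quartic statistics are standard in conditional independence testing (Canonne et al., 2018). ∎

*Proof of Theorem 4.* Take

$$\theta_V(m)=\sum_{S:\ m\in S\subseteq V,\ |S|\le q}\ \prod_{j\in S}\Psi_S(j),$$

which needs $4q$ observations. If $X_j$ is irrelevant with respect to $V$, every term with $j\in S$ vanishes. This gives (Null) when $j=m$ and (Inv) when $j\ne m$.

Suppose $X_m$ is relevant with degree less than $q$. Choose a smallest $B$ with $I(X_m;Y\mid X_B)>0$ and let $S=B\cup m$. By (2) and the minimality of $B$, every variable of $S$ is relevant with respect to $S$. The term indexed by $S$ is therefore positive, and no term is negative. ∎

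## C Proof of Lemma 3

The sum (1) is the mean of a function of $N$ observations, which gives the polynomial. If $X_m$ is irrelevant with respect to $V$, all terms vanish by (Null). If another variable $X_j$ is irrelevant, the terms indexed by $S\ni j$ and $S\setminus j$ cancel by (Inv). On a pure interaction, all terms with $S\ne V$ vanish by (Null). ∎

## D Proof of Theorem 5

We first derive linear relations between the coefficients of $\mu$. We then show that an extremal nonzero coefficient cannot cancel in one of these relations.

Let $n=|V|$. A *$j$-line* is a set of $d$ points of $\mathcal X^V$ that differ only in coordinate $j$. We use three spaces of real functions:

- $\Lambda$ consists of the functions on $\mathcal X$ that sum to zero;
- $L=\Lambda^{\otimes V}$ consists of the functions on $\mathcal X^V$ that sum to zero on every line;
- $L_j\supseteq L$ consists of those that sum to zero on every $i$-line with $i\ne j$.

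Describe a law by $P(x)=\Pr(X_V=x)$ and $\nu(x)=E[Y1_{X_V=x}]$. Expand

$$\mu=\sum_\alpha c_\alpha(\nu)P^\alpha,\qquad P^\alpha=\prod_{x\in\alpha}P(x).$$

Here $\alpha$ ranges over multisets of at most $N$ points, and $c_\alpha$ is homogeneous of degree $N-|\alpha|$. Pure interactions have $\nu\in L$. By Lemma 3, it suffices to prove that every $c_\alpha$ vanishes on $L$.

### D.1 Relations between coefficients

Two multisets are *$j$-twins* if they have the same number of points on every $j$-line.

**Lemma 8.** *For every $j\in V$, every $\alpha$ and every $\nu\in L_j$,*

$$\sum_{\alpha'\ j\text{-twin of }\alpha}c_{\alpha'}(\nu)\,\nu^{\alpha'}=0.\tag{3}$$

*Proof.* Take $g\in\Lambda$ with no zero entry. Put $\nu_0(x)=\prod_{i\ne j}g(x_i)$ and $\rho_0=2\,\mathrm{sign}\,\nu_0$. Let $\nu\in L_j$ be close to $\nu_0$, and let $\rho$ be constant on $j$-lines and close to $\rho_0$. Then $P=\rho\nu$ satisfies $P>|\nu|$, so $(P,\nu)$ is a strictly positive law up to normalization.

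Under this law $X_j$ is irrelevant. Indeed, $E[Y\mid X_V]=1/\rho$ does not depend on $X_j$. If $B$ omits some $i\ne j$, then $E[Y\mid X_B,X_j]=0$, because $\nu$ sums to zero on $i$-lines.

By Lemma 3, the polynomial $(\rho,\nu)\mapsto\mu(\rho\nu,\nu)$ vanishes on an open set, hence identically. Its coefficients with respect to $\rho$ are the sums (3). ∎

Taking $\alpha$ empty shows that $c_\emptyset$ vanishes on $L$.

### D.2 Most directions are independent

Let $\ell_x\in L^*$ be evaluation at $x$, which is never zero. The *rank* $r(\alpha)$ is the dimension of the span of $\{\ell_x:x\in\alpha\}$. The *components* $K_1,\dots,K_s$ of $\alpha$ form the finest partition of its distinct points into sets with linearly independent spans. They are the connected components of a matroid, and every partition with independent spans is obtained by merging them.

For a direction $j$, write $L=L'\otimes\Lambda$ with $L'=\Lambda^{\otimes(V\setminus j)}$. Then $\ell_x=\ell'_x\otimes\phi_{x_j}$. Here $\ell'_x$ is evaluation at $x_{-j}$, the point $x$ without coordinate $j$, and $\phi_a$ is evaluation at $a$. Put

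$$H(\alpha)=\{w\in L: w=0\text{ on }\alpha\},$$

$$H_j(\alpha)=\{w\in L: w=0\text{ on all }j\text{-lines meeting }\alpha\}.$$

The next lemma is in the spirit of results on linear dependence of product tensors (Lovitz and Petrov, 2023). We prove it directly.

**Lemma 9.** *If $\alpha$ has $k\ge1$ distinct points, there is a set $J\subseteq V$ with $|J|\ge n-2k+2$ and the following properties.*

*(a) For each $j\in J$, the families $(\ell_x)_{x\in\alpha}$ and $(\ell'_x)_{x\in\alpha}$ satisfy the same linear relations, and $x_j$ is constant on each component.*

*(b) The map $H(\alpha)\to\bigoplus_{j\in J}H(\alpha)/H_j(\alpha)$ is onto.*

*Proof.* For $J\subseteq V$, group the points of $\alpha$ into *clusters* according to their restriction to $J$. Let $\kappa(J)$ be the number of clusters. Among the sets that maximize $|J|-2\kappa(J)$, choose a smallest one. Comparison with $V$ gives $|J|\ge n-2k+2$.

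Any $t+1$ clusters, with $t\ge1$, are non-constant on at least $2t+1$ coordinates of $J$. Otherwise, deleting those coordinates would merge these clusters and give a smaller maximizer.

Fix $j\in J$ and a cluster $C$, whose value at $i\in J$ we denote by $C_i$. For any $t$ other clusters, there are at least $2t$ coordinates in $J\setminus j$ at which one of them differs from $C$. By Hall's theorem, we can assign to each other cluster two such coordinates of its own, with no coordinate used twice.

For $i\in J\setminus j$, choose $f_i\in\Lambda$ with $f_i(C_i)=1$, and with $f_i(C'_i)=0$ if $i$ is assigned to $C'$. This is possible because $d\ge3$. For $w\in L$ define

$$(T_{C,j}w)(x)=w(C_{J\setminus j},\,x_j,\,x_{V\setminus J})\prod_{i\in J\setminus j}f_i(x_i).$$

This function lies in $L$ and equals $w$ on the $j$-lines meeting $C$. It vanishes on every line meeting another cluster, because two factors vanish at that cluster and a line changes only one coordinate.

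Applying a linear relation among the $\ell_x$ to $T_{C,j}w$ shows that its part on $C$ is itself a relation. So the clusters have independent spans, and each component lies within a cluster. The same formula without $x_j$ acts on $L'$ and gives the same independence for the $\ell'_x$. Within $C$ we have $\ell_x=\ell'_x\otimes\phi_{C_j}$. This proves (a).

Let $w\in H(\alpha)$ and $w'=\sum_CT_{C,j}w$. Then $w'-w\in H_j(\alpha)$. Let $i\in J\setminus j$. On an $i$-line meeting $C$, the first factor of $T_{C,j}w$ is a value of $w$ on $C$, so it is zero. Hence $w'\in H_i(\alpha)$. We can therefore prescribe the $j$-th summand while making all the others zero, which proves (b). ∎

Fix $j\in J$. By (a), distinct points of $\alpha$ lie on distinct $j$-lines. For $a\in\mathcal X^s$, let $\alpha(a)$ be the twin obtained by setting coordinate $j$ to $a_l$ throughout $K_l$, keeping multiplicities. By (a) again, $\alpha(a)$ has the same linear relations as $\alpha$. So it has the same rank, and its components are the moved sets $K_l$.

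**Lemma 10.** *For $j\in J$, every $j$-twin $\alpha'$ of $\alpha$ with $r(\alpha')\le r(\alpha)$ is of the form $\alpha(a)$.*

*Proof.* Take $g\in\Lambda$ with no zero entry. Since $d\ge3$, the hyperplane $\{h:\sum_ag(a)h(a)=0\}$ differs from all the hyperplanes $\{h(a)=h(b)\}$. So there is an injective $h$ with $gh\in\Lambda$.

Let $W$ be the span of the $\ell_x$ with $x\in\alpha'$, and let $W'$ be the span of the corresponding $\ell'_x$. By Lemma 9(a), $\dim W'=r(\alpha)$. Contracting the $j$-th tensor factor with $g$ maps $W$ onto $W'$. By the rank assumption, this map is an isomorphism.

Follow its inverse by contraction with $gh$. The result is an operator on $W'$ that sends $\ell'_x$ to $h(x_j)\ell'_x$ for every $x\in\alpha'$. Hence points of $\alpha'$ on the same $j$-line coincide. Moreover, grouping the $\ell'_x$ by the value of $x_j$ gives independent spans, since they lie in different eigenspaces. By Lemma 9(a), each group is a union of components. ∎

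### D.3 An extremal coefficient

Suppose that some $c_\alpha$ does not vanish on $L$.

Take $w\in H(\alpha)$ and $u_1,\dots,u_s\in L$, where $u_l$ vanishes on all components other than $K_l$. Expand

$$c_\alpha\Big(w+\sum_lt_lu_l\Big)=\sum_{e\in\mathbb N^s}t^e\,Q_{\alpha,e}(w;u).$$

Call $e$ a *type* of $\alpha$ if $Q_{\alpha,e}$ is not identically zero. The components have independent spans, so every element of $L$ has the form $w+\sum_lu_l$. Thus $\alpha$ has a type exactly when $c_\alpha$ does not vanish on $L$.

Choose a multiset $\alpha$ and a type $e$ of it by the following criteria, in this order:

1. $r(\alpha)$ is as large as possible;
2. $e$ has as few nonzero entries as possible;
3. $\sum_le_l$ is as small as possible.

This choice has the following consequence.

**(∗)** *If $\alpha'$ has rank $r(\alpha)$ and $s$ components, then $Q_{\alpha',e}(w;u)$ depends on $u_l$ only through its values on the $l$-th component of $\alpha'$.*

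Indeed, no $e'\neq e$ with $e'\le e$ coordinatewise is a type of $\alpha'$. Adding $z\in H(\alpha')$ to $u_l$ turns the expansion into $\sum_{e'}t^{e'}Q_{\alpha',e'}(w+t_lz;u)$. Only $e'=e$ contributes to the coefficient of $t^e$, so that coefficient is unchanged.

We now choose a direction. The multiset $\alpha$ is nonempty, so Lemma 9 applies. Since $n\ge2N$ and $|\alpha|\le N$,

$$|J|\ge2N-2|\alpha|+2>N-|\alpha|.$$

Fix $u^\circ$ such that $w\mapsto Q_{\alpha,e}(w;u^\circ)$ is a nonzero polynomial on $H(\alpha)$. Its degree is at most $N-|\alpha|$. By Lemma 9(b), $H(\alpha)$ has a linear coordinate system containing disjoint groups of coordinates, one for each $j\in J$, such that the $j$-th group has zero set $H_j(\alpha)$. A monomial of degree less than $|J|$ misses one of these groups. We can therefore fix $j\in J$ and $w\in H_j(\alpha)$ with

$$Q_{\alpha,e}(w;u^\circ)\ne0.\tag{4}$$

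### D.4 The extremal coefficient cannot cancel

Let $a^\circ_l$ be the value of coordinate $j$ on $K_l$, and let $\bar K_l=\{x_{-j}:x\in K_l\}$. By Lemma 9(a), there are subspaces $U_l\subseteq L'$ with two properties. Functions in $U_l$ vanish on $\bar K_{l'}$ for all $l'\ne l$. Every function in $L'$ agrees on $\bar K_l$ with exactly one function in $U_l$.

For $f\in U_l$ put $M_l(f)=\prod_{x\in K_l}f(x_{-j})$, where points are counted with their multiplicity in $\alpha$. This is a nonzero homogeneous polynomial on $U_l$, of some degree $k_l\ge1$.

Given vectors $v_{l,b}\in U_l$ for $1\le l\le s$ and $b\in\mathcal X$, define

$$u_l(x)=v_{l,x_j}(x_{-j}),\qquad \nu_v=w+\sum_lu_l .$$

Then $\nu_v\in L_j$, and $\nu_v=u_l$ on the $j$-lines meeting $K_l$. Moreover, $u_l\in L$ whenever $\sum_bv_{l,b}=0$.

Let $Z=\{l:e_l=0\}$, and restrict $v$ as follows.

- For $l\in Z$, set $v_{l,b}=0$ for $b\ne a_l^\circ$, and leave $v_{l,a^\circ_l}$ free.
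- For $l\notin Z$, impose $\sum_bv_{l,b}=0$.

Substitute $\nu_v$ into (3). The only surviving twins are those that agree with $\alpha$ on the $j$-lines meeting $K_l$ for all $l\in Z$. All of them carry the nonzero polynomial factor $\prod_{l\in Z}M_l(v_{l,a_l^\circ})$. Cancel this factor, and then set $v_{l,a_l^\circ}=0$ for $l\in Z$.

Now $\nu_v\in L$. Twins of rank greater than $r(\alpha)$ drop out, by the choice of $\alpha$. Lemma 10 leaves

$$\sum_a c_{\alpha(a)}(\nu_v)\prod_{l\notin Z}M_l(v_{l,a_l})=0,$$

where $a$ ranges over the elements of $\mathcal X^s$ that agree with $a^\circ$ on $Z$.

Extract the part that has degree $e_l+k_l$ in $(v_{l,b})_{b\in\mathcal X}$ for every $l\notin Z$. This replaces $c_{\alpha(a)}(\nu_v)$ by $Q_{\alpha(a),e}(w;u)$. By (∗), the latter is a polynomial $h_a$ in the vectors $(v_{l,a_l})_{l\notin Z}$ alone. Thus

$$\sum_a h_a\big((v_{l,a_l})_{l\notin Z}\big)\prod_{l\notin Z}M_l(v_{l,a_l})=0.\tag{5}$$

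The polynomial $h_{a^\circ}$ is nonzero by (4). Indeed, for $l\notin Z$ we can choose $v_{l,a_l^\circ}$ so that $u_l$ agrees with $u_l^\circ$ on $K_l$. For $l\in Z$, the coefficient of $t^e$ does not involve $u_l$.

It remains to show that the terms of (5) cannot cancel. Fix $l\notin Z$. Let $A_{l,b}$ be the space of homogeneous polynomials of degree $e_l+k_l$ in the single vector $v_{l,b}$. We view them as functions on the space $\{\sum_bv_{l,b}=0\}$. Their degree is at least two.

The spaces $A_{l,b}$, for $b\in\mathcal X$, are linearly independent. To see this, suppose that $\sum_bF_b(v_{l,b})=0$. Fix $b$ and eliminate $v_{l,b}=-\sum_{b'\ne b}v_{l,b'}$. Since $d\ge3$, at least two free vectors remain. A mixed derivative in two different free vectors kills every term except $F_b$. So the Hessian of $F_b$ vanishes, and $F_b=0$.

It follows that the spaces $\bigotimes_{l\notin Z}A_{l,a_l}$ are linearly independent as $a$ varies. The term of (5) indexed by $a$ lies in the corresponding space, so each term is zero. (If $Z$ contains every $l$, there is only one term.) This contradicts $h_{a^\circ}\ne0$.

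Hence every $c_\alpha$ vanishes on $L$, which proves Theorem 5. ∎

## E Proof of Theorem 6

We use the following result of Geiger and Heckerman (1993, Theorems 11–13). Let $U$ be a finite set of binary variables with a strictly positive law. If two of them are conditionally independent given every subset of the others, then $U$ splits into two independent sets, one containing each of the two.

The construction also borrows two classical ideas. One is Landau's permutations of large order. The other is the correspondence between invariants of cyclic groups and zero-sum sequences (Schmid, 1991).

Let $\mathcal X=\{0,1\}$ and $R=R(q)$. Let $\tau$ be a permutation of $\{1,\dots,R\}$ whose cycle lengths are the $k$ primes that define $R$. Its order $M$ is at least $q$. Let $T$ contain one point of each cycle, so that $T\subseteq\tau^gT$ only if $g\equiv0\pmod M$. Put $\zeta=e^{2\pi i/M}$.

Fix $B\subseteq V\setminus m$ with $|B|<q$, and fix $b\in\mathcal X^B$. Arrange $2R$ observations into $R$ pairs. Let $D_t$ be the value of $\frac12(X_m-X'_m)(Y-Y')$ on pair $t$. Let $I_{j,t}$ indicate that $X_j=b_j$ in both observations of pair $t$. Define

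$$\varphi_j=\sum_{g\in\mathbb Z_M}\zeta^g\prod_{t\in\tau^gT}I_{j,t},\qquad \Gamma_m(B,b)=E\Big[\prod_{t\in T}D_t\prod_{j\in B}\varphi_j\Big],$$

$$\theta_V(m)=\sum_{B\subseteq V\setminus m,\ |B|<q}\ \sum_b|\Gamma_m(B,b)|^2 .$$

This mean needs $4R$ observations. Multiply the integrand by the conjugate of an independent copy, and take the real part.

Expand $\prod_j\varphi_j$ as a sum over $(g_j)_{j\in B}$, and put $B_t=\{j\in B:t\in\tau^{g_j}T\}$. Since the pairs are independent,

$$\Gamma_m(B,b)=\sum_{(g_j)}\zeta^{\sum_jg_j}\prod_{t\in T}\Delta_m(B_t,b_{B_t},1)\prod_{t\notin T}\Pr(X_{B_t}=b_{B_t})^2.\tag{6}$$

*(Null).* If $X_m$ is irrelevant with respect to $B\cup m$, every term of (6) vanishes.

*(Det$_q$).* Let $B$ be a smallest set with $I(X_m;Y\mid X_B)>0$. A term of (6) vanishes unless $B_t=B$ for all $t\in T$. This forces $T\subseteq\tau^{g_j}T$, and hence $g_j=0$, for all $j\in B$. Therefore $\Gamma_m(B,b)=\Delta_m(B,b,1)^k$, which is nonzero for some $b$.

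*(Inv).* Let $X_j$ be irrelevant with respect to $V$, with $j\ne m$. We must show that $\Gamma_m(B,b)=0$ whenever $j\in B$. Put $S=B\cup m$. By the result of Geiger and Heckerman, there is a set $G\subseteq S$ containing $j$ such that $X_G$ is independent of $(X_{S\setminus G},Y)$.

If $m\in G$, then $X_m$ is irrelevant with respect to $S$, and (6) vanishes. Otherwise $G\subseteq B$. Permute the pairs by $\tau$ in the columns of $G$ only. This preserves the law of the sample of $(X_S,Y)$. It multiplies $\varphi_i$ by $\zeta^{-1}$ for each $i\in G$ and leaves all other factors unchanged. So $\Gamma_m(B,b)=\zeta^{-|G|}\Gamma_m(B,b)$. Since $1\le|G|<M$, we get $\Gamma_m(B,b)=0$. ∎

## F Proof of Theorem 7

Let $V=\{1,\dots,n\}$. Write $\mu$ as the mean of a function $f$ that is symmetric in the $N$ observations. View the sample as $n+1$ columns of length $N$. Then $f$ defines a multilinear form $f(v_1,\dots,v_n;v_0)$, where each $v_i\in(\mathbb R^2)^{\otimes N}$ is a signed measure on one column and $v_0$ corresponds to $Y$. The symmetric group $S_N$ acts on each column.

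Let $G\subseteq V$ be nonempty. By Lemma 3, $\mu$ vanishes on every product of a positive law of $X_G$ and a positive law of $(X_{V\setminus G},Y)$. Being a homogeneous polynomial, it also vanishes on products of signed measures. Now $N$-th tensor powers span the symmetric tensors, and $f$ is symmetric. So for all $v_0,\dots,v_n$,

$$\sum_{\sigma\in S_N}f\big((\sigma v_j)_{j\in G},(v_j)_{j\notin G};v_0\big)=0.\tag{7}$$

Put $b_0(x)=1/2$ and $b_1(x)=x/2$. The law in the theorem is $b_0^{\otimes(n+1)}+\varepsilon b_1^{\otimes(n+1)}$. For $T\subseteq\{1,\dots,N\}$, let $b_T\in(\mathbb R^2)^{\otimes N}$ have factor $b_1$ at the positions in $T$ and $b_0$ elsewhere. At this law,

$$\mu=\sum_T\varepsilon^{|T|}f(b_T,\dots,b_T;b_T).$$

We finish with the argument of Fogarty (2001) and Benson for Noether's degree bound. Fix $T$. Since $n\ge\binom N{|T|}$, we can choose $T_1,\dots,T_n$ to include every subset of size $|T|$. For each $\sigma$, some $j$ has $\sigma b_{T_j}=b_T$. Hence

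$$\sum_{\sigma\in S_N}f(b_T-\sigma b_{T_1},\dots,b_T-\sigma b_{T_n};b_T)=0.$$

Expand by multilinearity. By (7), every term in which $\sigma$ acts on a nonempty set of columns sums to zero. What remains is $N!\,f(b_T,\dots,b_T;b_T)=0$. Thus $\mu=0$, and Lemma 3 gives $\theta_V(m)=0$. ∎

## References

- Canonne, C., Diakonikolas, I., Kane, D. and Stewart, A. (2018). Testing conditional independence of discrete distributions. *STOC*.
- Fogarty, J. (2001). On Noether's bound for polynomial invariants of a finite group. *Electron. Res. Announc. AMS* 7.
- Geiger, D. and Heckerman, D. (1993). Dependence and relevance: a probabilistic view. arXiv:1611.02126.
- Halmos, P. (1946). The theory of unbiased estimation. *Ann. Math. Statist.* 17.
- Harsanyi, J. (1963). A simplified bargaining model for the n-person cooperative game. *Int. Econ. Rev.* 4.
- Hegedűs, P., Maróti, A. and Pyber, L. (2019). Finite groups with large Noether number are almost cyclic. arXiv:1706.08290.
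- Kohavi, R. and John, G. (1997). Wrappers for feature subset selection. *Artificial Intelligence* 97.
- Li, X., Wang, Y., Basu, S., Kumbier, K. and Yu, B. (2019). A debiased MDI feature importance measure for random forests. *NeurIPS*.
- Louppe, G., Wehenkel, L., Sutera, A. and Geurts, P. (2013). Understanding variable importances in forests of randomized trees. *NIPS*, with supplementary material.
- Lovitz, B. and Petrov, F. (2023). A generalization of Kruskal's theorem on tensor decomposition. *Forum Math. Sigma* 11.
- McCormack, A. (2025). On the existence of unbiased hypothesis tests: an algebraic approach. arXiv:2506.08259.
- Nembrini, S., König, I. and Wright, M. (2018). The revival of the Gini importance? *Bioinformatics* 34.
- Paninski, L. (2003). Estimation of entropy and mutual information. *Neural Computation* 15.
- Sandri, M. and Zuccolotto, P. (2008). A bias correction algorithm for the Gini variable importance measure in classification trees. *J. Comput. Graph. Statist.* 17.
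- Schmid, B. (1991). Finite groups and invariant theory. In *Topics in Invariant Theory*, Springer.
- Streitberg, B. (1990). Lancaster interactions revisited. *Ann. Statist.* 18.
- Strobl, C., Boulesteix, A.-L., Zeileis, A. and Hothorn, T. (2007). Bias in random forest variable importance measures. *BMC Bioinformatics* 8.
- Sutera, A., Châtel, C., Louppe, G., Wehenkel, L. and Geurts, P. (2018). Random subspace with trees for feature selection under memory constraints. *AISTATS*.
- Sutera, A., Louppe, G., Huynh-Thu, V. A., Wehenkel, L. and Geurts, P. (2021). From global to local MDI variable importances for random forests and when they are Shapley values. *NeurIPS*.
- Zhou, Z. and Hooker, G. (2021). Unbiased measurement of feature importance in tree-based methods. arXiv:1903.05179.
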